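\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}

\begin{document}

\title{A Randomized Direct Reduction from $k$-Player to $2$-Player\\ Approximate Nash Equilibrium with Polylogarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Feige and Talgam-Cohen reduced the problem of finding an $\epsilon$-well-supported Nash equilibrium of a $k$-player normal form game $G$ to the same problem for a 2-player game, at accuracy $\poly(\epsilon/|G|)$. We give a randomized polynomial-time reduction for which accuracy $\poly(\epsilon/\log|G|)$ suffices. It is direct in their sense: with probability at least $1-1/|G|$, every solution of the 2-player game yields a solution of $G$ by renormalizing probabilities. As a bound in terms of $\epsilon$ and $|G|$ that holds for all $k$, this is optimal for direct reductions up to the degree of the polynomial. We also give a deterministic direct reduction with accuracy $\poly(\epsilon/(kn))$, where $n$ is the number of pure strategies per player and $|G|=kn^k$.
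\end{abstract}

\section{Introduction}

This paper studies how much accuracy is lost when a $k$-player game is replaced by a 2-player game. Approximate Nash equilibrium for $k$ players reduces to approximate Nash equilibrium for 2 players, both through the class PPAD \cite{DGP09,CDT09} and through the direct reduction of Feige and Talgam-Cohen \cite{FT10}. Both routes require the 2-player game to be solved to inverse polynomial accuracy, even if only constant accuracy is wanted in the $k$-player game. This is a high price. For fixed $k$ the original problem can then be solved in quasi-polynomial time \cite{LMM03}, whereas the problem it is reduced to is PPAD-complete.

We lower the loss from polynomial to polylogarithmic in the size of the game. The reduction is randomized, runs in polynomial time, and is direct. To our knowledge it is the first polynomial-time reduction from $k\ge3$ players to 2 players, direct or not, that stays within the range of accuracies solvable in quasi-polynomial time.

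The expected payoffs of a $k$-player game are linear in the joint distribution of the players' pure strategies. One can therefore let a single player choose this distribution, provided that she can be kept from correlating its coordinates. In \cite{FT10} the joint distribution is computed entry by entry with multiplication gadgets. There are polynomially many entries, and this causes the polynomial loss. Our reduction performs no multiplications. It forces the player to choose a distribution that has polylogarithmic support and behaves like a \emph{random sample} from a product distribution.

The technique is as follows. We make several copies of every pure strategy profile, and attach an exponentially distributed bonus to each copy. The player receives the bonus and the average of the $k$ original payoffs, and she pays a congestion penalty. In equilibrium, the weight of a copy is roughly the amount by which its bonus and payoff exceed a common threshold. For a fixed payoff and threshold, the expectation of this excess is exponential in the payoff. The exponential of a sum is a product, so the expected weights form a product distribution. Of course, the payoffs in equilibrium depend on the bonuses. The main step is to show that one draw of the bonuses works simultaneously for all payoffs that can arise.

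\subsection{Preliminaries}

We use $[n]$ for $\{1,\dots,n\}$, $\norm{\cdot}$ for the $\ell_1$ norm, and $x_+$ for $\max\{x,0\}$. The notation $x=y\pm z$ means $|x-y|\le z$. For vectors $\phi,X$ indexed by the same set, $\ip{\phi}{X}=\sum_s\phi(s)X(s)$. An accuracy is $\poly(x)$ if it is at least $cx^d$ for absolute constants $c,d>0$. In particular, these constants do not depend on $k$.

\paragraph{Normal Form Games}
The game $G_k$ has $k\ge2$ players, each with pure strategy set $[n]$, where $n\ge2$. The set of pure profiles is $S=[n]^k$, and $s^{-i}$ is the profile $s$ with coordinate $i$ deleted. Player $i$ gets $M^i[a,s^{-i}]\in[0,1]$ for playing $a$ against $s^{-i}$. We write $|G_k|=kn^k$ for the number of payoffs. Running times are also allowed to depend polynomially on the bit length of the payoffs. Under a mixed profile $(p^1,\dots,p^k)$, the expected payoff vector of player $i$ is $M^i\tilde p^{-i}$, where $\tilde p^{-i}=\bigotimes_{j\ne i}p^j$. The 2-player games output by reductions are likewise normalized to have payoffs in $[0,1]$.

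\paragraph{Approximations and Computational Problems}
An \emph{$\epsilon$-best response} is a pure strategy whose expected payoff is within $\epsilon$ of the maximum. In an \emph{$\epsilon$-well-supported Nash equilibrium}, only $\epsilon$-best responses are played with positive probability. The problem of finding one in a $k$-player game is denoted $\epsilon$-$k$NASH.

\paragraph{Hoeffding's Bounds}
Let $Z$ be the average of $T$ independent random variables with values in $[0,1]$. Then $\E e^{t(Z-\E Z)}\le e^{t^2/(8T)}$ for all real $t$, and $\Pr[|Z-\E Z|>t]\le2e^{-2Tt^2}$ for all $t>0$ \cite{Hoe63}.

\subsection{Our Results}

The following notion is that of \cite{FT10}, which builds on \cite{Bub79}. We state explicitly that different players are represented by disjoint sets of strategies, as is the case in the construction of \cite{FT10}.

\begin{definition}[Direct Reduction]\label{def:direct}
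A \emph{direct reduction} from $(G,\epsilon)$ to $(G',\epsilon')$ maps each player $i$ of $G$ to a player $g(i)$ of $G'$, and each pure strategy $a$ of $i$ to a pure strategy $h_i(a)$ of $g(i)$, with all pairs $(g(i),h_i(a))$ distinct. For every $\epsilon'$-well-supported Nash equilibrium $q$ of $G'$, the vectors $(q^{g(i)}(h_i(a)))_a$ must be nonzero, and normalizing them must give an $\epsilon$-well-supported Nash equilibrium of $G$.

A \emph{randomized} direct reduction is an algorithm that outputs $G'$, $\epsilon'$ and a mapping, which form a direct reduction with probability at least $1-1/|G|$.
\end{definition}

Thus a successful run is correct for all equilibria of $G'$, even those chosen with knowledge of the random bits.

\begin{theorem}[Main]\label{thm:main}
For every $0<\epsilon_k<1$, there is a randomized direct reduction from $\epsilon_k$-$k$NASH to $\epsilon_2$-$2$NASH with $\epsilon_2=\poly(\epsilon_k/\log|G_k|)$. Its running time is polynomial in $|G_k|$ and $\log(1/\epsilon_k)$. For $\epsilon_k\ge1/|G_k|$ it achieves
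\[
\epsilon_2=\Omega\left(\frac{\epsilon_k^7}{k^9\log^3|G_k|}\right).
\]
\end{theorem}

\begin{corollary}
For every fixed $k$, there is a polynomial-time randomized direct reduction from $(1/\polylog(n))$-$k$NASH to $(1/\polylog(n))$-$2$NASH. If $\epsilon_k$ is constant, then $\epsilon_2=\Omega(1/\log^3n)$.
\end{corollary}

A proposed equilibrium of $G_k$ can be checked in polynomial time. Repeating the reduction after a failure therefore gives a procedure that never errs and solves fewer than two 2-player games in expectation.

Without randomness, we replace $|G_k|=kn^k$ in the bound of \cite{FT10} by $kn$. This gives polylogarithmic loss whenever $n\le k^{O(1)}$, for example in games with two strategies per player.

\begin{theorem}[Deterministic]\label{thm:det}
For every $0<\epsilon_k<1$, there is a deterministic direct reduction from $\epsilon_k$-$k$NASH to $\epsilon_2$-$2$NASH with $\epsilon_2=\poly(\epsilon_k/(kn))$. Its running time is polynomial in $|G_k|$ and $\log(1/\epsilon_k)$.
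\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:det}]
If $\epsilon_k\ge1/|G_k|$, apply Theorems \ref{thm:reduction} and \ref{thm:chain} respectively, and note that $k\le\log_2|G_k|$. Otherwise apply the main theorem of \cite{FT10}. It gives a deterministic direct reduction with $\epsilon_2=\poly(\epsilon_k/|G_k|)$ in time polynomial in $|G_k|$ and $\log(1/\epsilon_k)$, and in this range $\epsilon_k/|G_k|>\epsilon_k^2$.
\end{proof}

Section \ref{sec:limits} proves two limitations. First, for some games with many players, every direct reduction has $\epsilon_2=O(\epsilon_k/\log|G_k|)$. Second, deterministic reductions that are \emph{local}, as the one in \cite{FT10} is, must lose a polynomial factor already for $k=3$ if their output has polynomial size.

\subsection{Related Work}

Bubelis \cite{Bub79} gave a direct reduction to 3 players for exact equilibria. Our results concern 2 players, and the closest work is \cite{FT10}.

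\paragraph{PPAD-completeness and quasi-polynomial hardness}
For fixed $k$, the known polynomial-time reductions and ours compare as follows:
\begin{itemize}
\item $1/\exp(n)$-$k$NASH $\le$ $1/\poly(n)$-$2$NASH (indirect \cite{DGP09,CDT09});
\item $1/\poly(n)$-$k$NASH $\le$ $1/\poly(n)$-$2$NASH (direct \cite{FT10});
\item $1/\polylog(n)$-$k$NASH $\le$ $1/\polylog(n)$-$2$NASH (direct and randomized, this paper).
\end{itemize}
The right-hand sides of the first two lines remain inverse polynomial when $\epsilon_k$ is constant. Quasi-polynomial lower bounds for 2 players, under complexity assumptions, are proved in \cite{BPR16,Rub16}, and Golowich \cite{Gol26} extends them to vanishing accuracy. Those reductions reach constant or inverse polylogarithmic accuracy, but they do so with games of superpolynomial size. Deng, Li, Wang and Zhang \cite{DLWZ26} relax the required accuracy in polynomial time by \emph{adding} players.

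We leave open whether constant $\epsilon_2$ can be achieved in polynomial time for constant $k$ and $\epsilon_k$. We also leave open whether Theorem \ref{thm:main} can be derandomized for large $n$.

\paragraph{Origins of the techniques}
Imitation games are studied in \cite{MT10} and are used for this reduction in \cite{FT10}. The product distribution we aim for is the logit response of \cite{MP95}. Generating mixed behavior by random payoff perturbations goes back to Harsanyi \cite{Har73}, and sampling by comparing randomly perturbed weights with a threshold is the idea of priority sampling \cite{DLT07}. Our union bound uses the sparse approximations of \cite{Alt94,LMM03}. Scoring a profile by the average of the $k$ payoffs also appears in \cite{DLWZ26}, where the payoffs are evaluated against a product of marginals with the help of many players. The deterministic reduction combines the unary encoding of \cite{FT10}, zero-sum tests in the spirit of \cite{Alt94,BPR16}, and the generalized Matching Pennies game of \cite{GP06,DGP09}.

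\section{A Sampling Gadget}\label{sec:gadget}

This section constructs the random bonuses that take the place of multiplication gadgets. Here and in Section \ref{sec:reduction} we use the parameters
\[
\eta=\frac1{\lceil300k/\epsilon_k\rceil},\qquad
\ell=20\left\lceil\log_2\frac{|G_k|}{\eta}\right\rceil,\qquad
\beta=\frac{\ell}{\eta},\qquad
L=\frac{\ell^3}{\eta^6}.
\]
Note that $\eta\le1/600$ and that $\beta,L$ are integers. For a nonnegative vector $X$ indexed by $S$, let
\[
v^i_X(a)=\sum_{s\in S}X(s)M^i[a,s^{-i}],\qquad V_X(s)=\frac1k\sum_{i=1}^kv^i_X(s_i).
\]
These quantities are linear in $X$ and lie in $[0,\norm X]$. Let $\pi_X$ be the distribution on $S$ proportional to $e^{\beta V_X(s)}$. It is a product distribution $\pi^1_X\otimes\dots\otimes\pi^k_X$, where $\pi^i_X(a)$ is proportional to $e^{\beta v^i_X(a)/k}$.

\subsection{Construction}

Let $C=S\times[L]$ be the set of \emph{copies}, and let $s(\omega)$ denote the profile of the copy $\omega$. Draw independent \emph{bonuses} $\xi_\omega$, $\omega\in C$, from the exponential distribution with mean 1. Let $\theta_X$ be $\ln\sum_se^{\beta V_X(s)}$ rounded up to a multiple of $\eta$. The \emph{score} of a copy is
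\[
\sigma_X(\omega)=\xi_\omega+\beta V_X(s(\omega))-\theta_X .
\]

\begin{theorem}[Sampling Gadget]\label{thm:gadget}
Fix a family $\Phi$ of at most $|G_k|^2$ functions $S\to[0,1]$. With probability at least $1-1/|G_k|$, all bonuses are at most $\ell$ and the following hold for all $X\ge0$ with $\norm X\le1$:
\begin{itemize}
\item[(a)] At most $37L$ copies have $\sigma_X(\omega)\ge-1$.
\item[(b)] For every $\phi\in\Phi$, $\ \frac1L\sum_{\omega}\phi(s(\omega))\,\sigma_X(\omega)_+=\ip{\phi}{\pi_X}\pm14\eta$.
\end{itemize}
\end{theorem}

\subsection{Correctness}

We prove concentration for a finite set of sparse vectors, and then write an arbitrary $X$ as an average of such vectors. To control the copies whose score is near or below zero we use the function
\[
\chi(x)=\begin{cases}e^{2x}&x\le0,\\ 1+2x&x>0.\end{cases}
\]
It is convex and increasing, and $\chi(x)\ge x_+$. If $\xi$ is exponential with mean 1, $F\ge0$ and $h$ is real, then
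\begin{equation}\label{eq:exp}
\E F(\xi+h)=e^h\int_h^\infty F(x)e^{-x}dx\le e^h\int_{-\infty}^\infty F(x)e^{-x}dx .
\end{equation}
In particular $\E\chi(\xi+h)\le4e^h$. Also, the convex function $\psi(h)=\E(\xi+h)_+$ satisfies $\psi(h)\le e^h$, with equality for $h\le0$.

Let $T=\beta^2/\eta^2$, so that $\eta^2L=T\ell$. Call $Y\ge0$ \emph{sparse} if $\norm Y\le1$ and all its entries are multiples of $1/T$. Let $\mathcal H$ be the set of functions $s\mapsto\beta V_Y(s)-\theta$, where $Y$ is sparse and $\theta\in[0,2\beta]$ is a multiple of $\eta$. Let $\mathcal F$ consist of the function $F(s,x)=\chi(x)$ and the functions $F(s,x)=\phi(s)x_+$ for $\phi\in\Phi$.

\begin{claim}[Sparse Vectors]\label{cla:sparse}
With probability at least $1-1/|G_k|$, all bonuses are at most $\ell$, and for all $h\in\mathcal H$ and $F\in\mathcal F$,
\begin{equation}\label{eq:conc}
\frac1L\sum_\omega F\big(s(\omega),\xi_\omega+h(s(\omega))\big)=\sum_s\E F(s,\xi+h(s))\pm\Big(\eta+8\eta\sum_se^{h(s)}\Big).
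\end{equation}
\end{claim}

\begin{proof}
Fix $h$ and $F$, and let $Z_\omega$ be the summand of $\omega$ on the left. Since $0\le F\le\chi$, inequality \eqref{eq:exp} gives
\[
\E\big[Z_\omega^2e^{\eta Z_\omega}\big]\le e^{h(s(\omega))}\int_{-\infty}^\infty\chi(x)^2e^{\eta\chi(x)-x}dx
\le e^{h(s(\omega))}e^\eta\Big(\frac13+\frac{13}{(1-2\eta)^3}\Big)\le16e^{h(s(\omega))}.
\]
For $t\in\{\eta,-\eta\}$ and $z\ge0$ we have $e^{tz}\le1+tz+\eta^2z^2e^{\eta z}/2$. Hence
\[
\ln\E e^{t(Z_\omega-\E Z_\omega)}\le8\eta^2e^{h(s(\omega))}.
\]
By independence and Markov's inequality, \eqref{eq:conc} fails with probability at most $2e^{-\eta^2L}=2e^{-T\ell}$.

Put $Q=|G_k|/\eta\le e^{\ell/20}$. There are at most $(|S|+1)^T\le e^{T\ell/20}$ sparse vectors, $2\sqrt T+1\le e^T$ values of $\theta$, and at most $Q^2\le e^{\ell/10}$ functions $F$. Since $\ell\ge20$ and $T\ge2$, the union bound over all of them is at most $e^{-\ell}\le Q^{-20}$. Some bonus exceeds $\ell$ with probability at most $n^kLe^{-\ell}\le Q^6\ell^3e^{-\ell}\le Q^6e^{-\ell/2}\le Q^{-4}$. The two probabilities sum to less than $1/|G_k|$.
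\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gadget} (Sampling Gadget)]
Fix bonuses that satisfy Claim \ref{cla:sparse}, and fix any $X\ge0$ with $\norm X\le1$. Write $\sigma=\sigma_X$ and $h=\beta V_X-\theta_X$. By the definition of $\theta_X$ we have $\theta_X\in[0,2\beta]$ and
\begin{equation}\label{eq:h}
e^{-\eta}\pi_X(s)\le e^{h(s)}\le\pi_X(s).
\end{equation}

Take $T$ independent samples, each equal to $s$ with probability $X(s)$ and blank with probability $1-\norm X$. Let $Y(s)$ be the fraction of samples equal to $s$, and let $\Delta(s)=\beta(V_Y(s)-V_X(s))$. Then $h+\Delta\in\mathcal H$ for every outcome. Moreover, by Hoeffding's bound,
\begin{equation}\label{eq:mgf}
\E_Y\Delta(s)=0,\qquad \E_Ye^{t\Delta(s)}\le e^{t^2\eta^2/8}.
\end{equation}
Apply \eqref{eq:conc} to $h+\Delta$ and average over $Y$. By \eqref{eq:h} and \eqref{eq:mgf}, $\E_Y\sum_se^{h(s)+\Delta(s)}\le e^{\eta^2/8}$. Therefore, for every $F\in\mathcal F$,
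\begin{equation}\label{eq:avg}
\frac1L\sum_\omega\E_YF\big(s(\omega),\sigma(\omega)+\Delta(s(\omega))\big)=\sum_s\E_Y\E_\xi F\big(s,\xi+h(s)+\Delta(s)\big)\pm10\eta .
\end{equation}

Taking $F=\chi$ and using Jensen's inequality on the left gives
\begin{equation}\label{eq:chi}
\frac1L\sum_\omega\chi(\sigma(\omega))\le4e^{\eta^2/8}+10\eta\le5 .
\end{equation}
Since $\chi(-1)=e^{-2}$ and $5e^2<37$, part (a) follows.

For part (b), take $F(s,x)=\phi(s)x_+$. We first remove $\Delta$ from the left side of \eqref{eq:avg}, using the fact that for every real $x$ and every $s$,
\begin{equation}\label{eq:bias}
0\le\E_Y(x+\Delta(s))_+-x_+\le\frac\eta2\chi(x).
\end{equation}
The lower bound is Jensen's inequality. For the upper bound, $u_+\le\eta e^{u/\eta-1}$ and \eqref{eq:mgf} give $\E_Y(x+\Delta(s))_+\le\eta e^{-7/8}e^{x/\eta}\le\frac\eta2e^{x/\eta}$. This settles $x\le0$. For $x>0$, use $(x+\Delta)_+\le x+\Delta_+$ and the case $x=0$. By \eqref{eq:chi} and \eqref{eq:bias}, the left side of \eqref{eq:avg} is within $2.5\eta$ of $\frac1L\sum_\omega\phi(s(\omega))\sigma(\omega)_+$.

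The sum on the right side of \eqref{eq:avg} is $\sum_s\phi(s)\E_Y\psi(h(s)+\Delta(s))$. Since $h\le0$ and $\psi$ is convex,
\[
e^{h(s)}=\psi(h(s))\le\E_Y\psi(h(s)+\Delta(s))\le e^{\eta^2/8}e^{h(s)}.
\]
By \eqref{eq:h}, the sum is $\ip\phi{\pi_X}\pm\eta$. The total error is at most $10\eta+2.5\eta+\eta<14\eta$.
\end{proof}

\section{Reducing Multiplayer Games to Bimatrix Games}\label{sec:reduction}

We now place the gadget inside a 2-player game $G_2$.

\begin{theorem}[Multiplayer to Bimatrix]\label{thm:reduction}
For every $0<\epsilon_k<1$, there is a randomized direct reduction from $\epsilon_k$-$k$NASH to $\epsilon_2$-$2$NASH with $\epsilon_2=\eta^7/(12k^2\ell^3)$. Each player of $G_2$ has $n^kL+kn+1$ pure strategies, and the running time is polynomial in $|G_k|$ and $1/\epsilon_k$.
\end{theorem}

We apply Theorem \ref{thm:gadget} to the family $\Phi$ that consists of the following functions $\phi$ and their complements $1-\phi$:
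\begin{itemize}
\item the constant function 1;
\item $s\mapsto M^i[a,s^{-i}]$, for all $i$ and $a$;
\item $s\mapsto M^i[a,(s_j,r)]$, for all $i$, $a$, $j\ne i$, and pure profiles $r$ of the players other than $i$ and $j$.
\end{itemize}
Its size is at most $2(1+kn+k(k-1)n^{k-1})\le|G_k|^2$. Call the bonuses \emph{good} if they satisfy the conclusion of Theorem \ref{thm:gadget}. Among the pure strategies of $G_2$ there will be one for each pair $(i,a)\in[k]\times[n]$.

\begin{lemma}[Recovering $\epsilon_k$-Well-Supported Nash]\label{lem:recover}
Suppose the bonuses are good, and let $(x,y)$ be an $\epsilon_2$-well-supported Nash equilibrium of $G_2$. Then the vectors $y(i,\cdot)$ are nonzero, and $p^i=y(i,\cdot)/\norm{y(i,\cdot)}$, $i\in[k]$, form an $\epsilon_k$-well-supported Nash equilibrium of $G_k$.
\end{lemma}

\subsection{The Reduction}

The two players are the \emph{leader}, who plays $x$, and the \emph{imitator}, who plays $y$. They have the same pure strategies: the copies $\omega\in C$, the pairs $(i,a)$, and one more strategy $\bot$. The imitator's payoff matrix is the identity.

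Given $y$, define
\[
w=2k\,y,\qquad X(s)=\sum_{\omega:\,s(\omega)=s}w(\omega),\qquad X^i(a)=\sum_{s:\,s_i=a}X(s).
\]
Let $\kappa=\eta/L$, so that $\epsilon_2=\kappa/(12k^2)$. The leader's expected payoffs against $y$ are
\begin{align*}
P(\omega)&=1-16\eta-\norm X+\frac{\beta V_X(s(\omega))+\xi_\omega}{L}-w(\omega),\\
P(i,a)&=X^i(a)-w(i,a)-\kappa,\\
P(\bot)&=0 .
\end{align*}
The term $1-16\eta-\norm X$ will keep $\norm X$ close to 1, and $-w(\omega)$ is the congestion penalty. The pairs will track the marginals of $X$, and $\bot$ will absorb the remaining probability. Since $P$ is affine in $y$, it equals $Ay$, where the columns of $A$ are the values of $P$ at the imitator's pure strategies.

It remains to round and normalize. We replace $\xi_\omega$ by a rational in $[0,\ell]$ that is within $\eta/8$ of $\min\{\xi_\omega,\ell\}$. If $\xi_\omega=-\ln U$ with $U$ uniform in $[0,1]$, the first $O(\ell)$ bits of $U$ suffice to compute such a rational. For good bonuses, rounding changes each expected payoff by at most $\kappa/8$. The entries now lie in $[-4k,2k]$, so we add $4k$ and divide by $6k$. This completes the description of $G_2$.

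\subsection{Correctness}

\begin{proof}[Proof of Theorem \ref{thm:reduction} (Multiplayer to Bimatrix)]
The size and running time are clear from the construction. The mapping sends strategy $a$ of player $i$ to the imitator's strategy $(i,a)$. Correctness follows from Theorem \ref{thm:gadget} and Lemma \ref{lem:recover}.
\end{proof}

For the rest of the section, fix good bonuses and an $\epsilon_2$-well-supported Nash equilibrium $(x,y)$. We work with the unrounded, unnormalized payoffs $P$. Call a pure strategy \emph{active} if its payoff is at least $\max P-\kappa/2$. Every strategy in the support of $x$ is active, because $6k\epsilon_2+2\cdot\kappa/8\le\kappa/2$. Since $P(\bot)=0$, every active strategy has payoff at least $-\kappa/2$.

The usual imitation argument requires $\epsilon_2$ to be at most the inverse of the number of pure strategies, which we cannot afford. We avoid this by showing that few strategies are active, whatever $y$ is.

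\begin{claim}[Active Copies]\label{cla:active}
If some copy is active, then $\norm X\le1-15\eta$ and every active copy $\omega$ satisfies $Lw(\omega)\le\sigma_X(\omega)+\eta$. In any case at most $37L$ copies are active.
\end{claim}

\begin{proof}
If $\norm X>1-15\eta$, then every copy has
\[
P(\omega)\le1-16\eta-\Big(1-\frac\beta L\Big)\norm X+\frac\ell L\le-\eta+\frac{\beta+\ell}L<-\frac\kappa2,
\]
so no copy is active. Otherwise Theorem \ref{thm:gadget}(b) with $\phi=1$ gives
\[
\sum_\omega\sigma_X(\omega)_+\ge(1-14\eta)L>L\norm X=\sum_\omega Lw(\omega).
\]
Hence some copy $\omega^*$ has $\sigma_X(\omega^*)-Lw(\omega^*)>0$. Up to an additive term common to all copies, $P(\omega)$ equals $(\sigma_X(\omega)-Lw(\omega))/L$. Comparing an active copy $\omega$ with $\omega^*$ gives $\sigma_X(\omega)-Lw(\omega)\ge-L\kappa/2\ge-\eta$. In particular $\sigma_X(\omega)\ge-1$, and Theorem \ref{thm:gadget}(a) bounds the number of such copies.
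\end{proof}

\begin{claim}[Imitation]\label{cla:imitation}
Every strategy in the support of $y$ is active.
\end{claim}

\begin{proof}
An active pair has $X^i(a)\ge\kappa/2$. Since $\sum_{i,a}X^i(a)=k\norm X\le2k^2$, at most $4k^2/\kappa$ pairs are active. The total number of active strategies is thus at most $4k^2/\kappa+37L+1\le5k^2/\kappa$. So some entry of $x$ is at least $\kappa/(5k^2)>\epsilon_2$. The imitator's expected payoff vector is $x$, and hence all her $\epsilon_2$-best responses lie in the support of $x$.
\end{proof}

\begin{claim}[Weights]\label{cla:weights}
We have $1-17\eta\le\norm X\le1$. For every $i$, $w(i,\cdot)\le X^i$ entrywise and $\norm{X^i-w(i,\cdot)}\le56\eta$.
\end{claim}

\begin{proof}
By Claim \ref{cla:imitation}, either $X=0$ or some copy is active. So $\norm X\le1$ by Claim \ref{cla:active}. If $w(i,a)>0$, then $(i,a)$ is active, which gives $w(i,a)\le X^i(a)$. Copies and pairs therefore carry at most $k+1$ of the total weight $\norm w=2k>k+1$. It follows that $\bot$ is in the support of $y$. Hence $\bot$ is active, and $\max P\le\kappa/2$.

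Some copy has $w(\omega)\le1/L$. For this copy, $P(\omega)\le\kappa/2$ gives
\[
\norm X\ge1-16\eta-1/L-\kappa/2\ge1-17\eta .
\]
Likewise $P(i,a)\le\kappa/2$ gives $X^i(a)-w(i,a)\le3\kappa/2$. By Claims \ref{cla:active} and \ref{cla:imitation}, $X^i$ has at most $37L$ nonzero entries. Thus $\norm{X^i-w(i,\cdot)}\le37L\cdot3\kappa/2\le56\eta$.
\end{proof}

\begin{claim}[$X$ Behaves Like a Product]\label{cla:product}
For every $\phi\in\Phi$, $\ip\phi X=\ip\phi{\pi_X}\pm68\eta$.
\end{claim}

\begin{proof}
At most $37L$ copies have positive weight, and each of them has $w(\omega)\le(\sigma_X(\omega)_++\eta)/L$. By Theorem \ref{thm:gadget}(b), $\ip\phi X\le\ip\phi{\pi_X}+14\eta+37\eta$. The same bound for $1-\phi$ gives
\[
\ip\phi X=\norm X-\ip{1-\phi}X\ge1-17\eta-\big(1-\ip\phi{\pi_X}+51\eta\big)=\ip\phi{\pi_X}-68\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:recover} (Recovering $\epsilon_k$-Well-Supported Nash)]
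By Claim \ref{cla:weights}, $1-73\eta\le\norm{w(j,\cdot)}\le1$ for every $j$, so $p^j$ is defined. The vectors $p^j-w(j,\cdot)$ and $X^j-w(j,\cdot)$ are both nonnegative and have norm at most $73\eta$. If $\phi\in\Phi$ depends only on $s_j$, we may view it as a function on $[n]$, and then
\[
\ip\phi{p^j}=\ip\phi{X^j}\pm73\eta=\ip\phi{\pi_X^j}\pm141\eta .
\]

Fix $i$ and $a$. By Claim \ref{cla:product}, $v^i_X(a)$ is within $68\eta$ of the expected payoff of $a$ against $(\pi_X^j)_{j\ne i}$. Now replace $\pi^j_X$ by $p^j$, one player at a time. The change in the expected payoff at step $j$ is an average of terms $\ip\phi{p^j-\pi^j_X}$, with $\phi$ of the third kind in $\Phi$. After $k-1$ steps we obtain
\begin{equation}\label{eq:payoffs}
(M^i\tilde p^{-i})[a]=v^i_X(a)\pm141k\eta .
\end{equation}

Suppose $p^i(a)>0$. Then $X^i(a)>0$, so there is an active copy $\omega$ whose profile $s$ has $s_i=a$. We know that $\sigma_X(\omega)\ge-1$, $\xi_\omega\le\ell$ and $\theta_X\ge\beta\max V_X$. Therefore
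\[
\frac1k\sum_{j=1}^k\Big(\max_bv^j_X(b)-v^j_X(s_j)\Big)=\max V_X-V_X(s)\le\frac{\ell+1}\beta\le2\eta .
\]
All summands are nonnegative, so $v^i_X(a)\ge\max_bv^i_X(b)-2k\eta$. By \eqref{eq:payoffs}, $a$ is a $284k\eta$-best response in $G_k$, and $284k\eta\le\epsilon_k$.
\end{proof}

\section{A Deterministic Reduction}\label{sec:det}

In this section we build the joint distribution one coordinate at a time. Entire distributions are copied by single players, so the number of auxiliary players depends on $kn$ and not on $n^k$.

\begin{theorem}\label{thm:chain}
For every $0<\epsilon_k<1$, there is a deterministic direct reduction from $\epsilon_k$-$k$NASH to $\epsilon_2$-$2$NASH with $\epsilon_2=\poly(\epsilon_k/(kn))$, running in time polynomial in $|G_k|$ and $1/\epsilon_k$.
\end{theorem}

In a \emph{bipartite polymatrix game} the players are divided into two sides. The expected payoff vector of player $i$ is $\sum_{i'}M^{i,i'}p^{i'}$, where $i'$ ranges over the other side. The following lemma is standard \cite{GP06,DGP09}. We need the fact that its loss does not depend on the number of pure strategies, and we prove it in Appendix \ref{app}.

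\begin{lemma}[Bipartite to Bimatrix]\label{lem:lawyer}
Let $G$ be a bipartite polymatrix game with at most $m$ players per side and matrix entries in $[-K,K]$, where $K\ge1$. For $0<\delta\le1$, there is a polynomial-time direct reduction from $(G,\delta)$ to a 2-player game with $\epsilon_2=\delta^2/(96K^2m^3)$.
\end{lemma}

\subsection{Construction}

Let $R=\lceil24kn/\epsilon_k\rceil$ and $\delta=\epsilon_k/(10k)$. For $0\le j\le k$, let $\Phi_j$ be the set of functions on $[n]^j$ obtained from the functions $s\mapsto M^i[a,s^{-i}]$ by fixing $s_{j+1},\dots,s_k$. Here $[n]^0$ consists of the empty string. For a vector $Y$ indexed by $[n]^j$, define the seminorm $|Y|_j=\max_{\phi\in\Phi_j}|\ip\phi Y|$. Then $|Y|_j\le\norm Y$, and for $j\ge1$,
\begin{equation}\label{eq:slices}
|Y|_j\le\sum_{a\in[n]}|Y(\cdot,a)|_{j-1}.
\end{equation}

One side of the game has a \emph{carrier} for each triple $(j,a,r)\in[k]\times[n]\times[R]$. Her pure strategies are the strings in $[n]^{j-1}$ and $\bot$. Let $z_{j,a,r}$ be her mixed strategy with the entry of $\bot$ deleted. Let $Y_0$ put weight 1 on the empty string, and let
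\[
Y_j(\cdot,a)=\frac1R\sum_{r=1}^Rz_{j,a,r}.
\]
The other side has the $k$ \emph{original players}, who play distributions $p^i$ on $[n]$, and one \emph{tester} for each carrier. The expected payoffs are as follows.
\begin{itemize}
\item Tester $(j,a,r)$ chooses $\phi\in\Phi_{j-1}\cup(-\Phi_{j-1})$ and gets $\ip\phi{z_{j,a,r}-Y_{j-1}}$.
\item Carrier $(j,a,r)$ gets 0 for $\bot$ and $2(Rp^j(a)-r)-\bar\phi(t)$ for a string $t$. Here $\bar\phi$ is the expectation of the function chosen by her tester.
\item Original player $i$ gets $\sum_sY_k(s)M^i[a,s^{-i}]$ for playing $a$.
\end{itemize}
Each expression is affine in the strategies of the other side, and constant terms can be absorbed into a payoff matrix. This defines a bipartite polymatrix game with entries in $[-2R,2R]$ and at most $knR+k$ players per side. Its size is polynomial in $|G_k|$ and $1/\epsilon_k$.

\subsection{Correctness}

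\begin{proof}[Proof of Theorem \ref{thm:chain}]
Fix a $\delta$-well-supported Nash equilibrium of the polymatrix game. By Lemma \ref{lem:lawyer}, it is enough to show that $(p^1,\dots,p^k)$ is an $\epsilon_k$-well-supported Nash equilibrium of $G_k$.

Call carrier $(j,a,r)$ \emph{on} if $r\le Rp^j(a)-1$. Every string then pays her at least 1, so she avoids $\bot$ and $z_{j,a,r}$ is a distribution. If $r\ge Rp^j(a)+1$, every string pays at most $-1$, so $z_{j,a,r}=0$. For given $j$ and $a$, at most two values of $r$ fall in neither case. The number $c_{j,a}$ of carriers that are on lies in $[Rp^j(a)-2,Rp^j(a)]$. Consequently $\norm{Y_j}=1\pm2n/R$ for every $j$.

Let $z=z_{j,a,r}$ belong to a carrier that is on, and let $Y'=Y_{j-1}/\norm{Y_{j-1}}$. The tester and the carrier both play $\delta$-best responses, so
\[
|z-Y_{j-1}|_{j-1}\le\ip{\bar\phi}{z-Y_{j-1}}+\delta\le\ip{\bar\phi}{Y'-Y_{j-1}}+2\delta\le\frac{2n}R+2\delta .
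\]

Let $D_j=p^1\otimes\dots\otimes p^j$, with $D_0=Y_0$, and let $e_j=|Y_j-D_j|_j$. Then
\[
\big|Y_j(\cdot,a)-p^j(a)D_{j-1}\big|_{j-1}\le\frac{c_{j,a}}R\Big(e_{j-1}+\frac{2n}R+2\delta\Big)+\frac4R .
\]
The last term accounts for the two exceptional carriers and for the difference $p^j(a)-c_{j,a}/R$. Summing over $a$ and using \eqref{eq:slices} gives $e_j\le e_{j-1}+6n/R+2\delta$. Hence $e_k\le k(6n/R+2\delta)$.

The expected payoffs of the original players differ from those in $G_k$ by at most $e_k$. Every strategy they play is therefore a $(\delta+2e_k)$-best response in $G_k$, and $\delta+2e_k\le12kn/R+5k\delta\le\epsilon_k$.
\end{proof}

\section{Limits of Direct Reductions}\label{sec:limits}

\subsection{A Logarithmic Loss Is Necessary}

The next bound holds regardless of running time and randomness. It uses a growing number of players, so it does not address the case of fixed $k$.

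\begin{theorem}
For every even $k$ there is a game $G_k$ with $n=2$ such that, for $0<\epsilon_k\le1/5$, every direct reduction from $(G_k,\epsilon_k)$ to a 2-player game has $\epsilon_2<8\epsilon_k/k=O(\epsilon_k/\log|G_k|)$.
\end{theorem}

\begin{proof}
Let $G_k$ consist of $k/2$ separate Matching Pennies games with payoffs in $\{0,1\}$. In every $\epsilon_k$-well-supported Nash equilibrium, all probabilities are $1/2\pm\epsilon_k/2$. Indeed, a larger bias forces the player's partner to play a pure strategy. This forces the player to do so as well, and gives a pure equilibrium of Matching Pennies, which does not exist.

Take an exact Nash equilibrium of $G_2$. For some player $i$, the strategies $h_i(1)$ and $h_i(2)$ have total probability $z\le2/k$. Each of them has probability at least $2z/5>0$. Move probability $2\epsilon_kz$ from $h_i(2)$ to $h_i(1)$. No support grows, and every expected payoff changes by at most $2\epsilon_kz$. The result is an $(8\epsilon_k/k)$-well-supported Nash equilibrium of $G_2$. It renormalizes to $p^i(1)\ge1/2+3\epsilon_k/2$, which is not a solution of $G_k$.
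\end{proof}

\subsection{Local Reductions Need Randomness}

Fix $n$ and $\epsilon_3$, and consider a rule that gives a direct reduction for every 3-player game with real payoffs in $[0,1]$. Call the rule \emph{local} if it has two properties:
\begin{itemize}
\item The strategy sets of $G_2$, the mapping and $\epsilon_2$ do not depend on the input payoffs.
\item Each pure strategy $c$ in $G_2$ is associated with a fixed profile $s$. The payoffs of the other player against $c$ are a continuous function of the three vectors $M^i[\cdot,s^{-i}]$.
\end{itemize}
The reduction of \cite{FT10} is local, since input payoffs appear only in the columns of its mediator players. The construction in Section \ref{sec:reduction} also has both properties once the bonuses are fixed.

\begin{theorem}
Let $\epsilon_3<1/2$ and $n\ge48$. Every deterministic local reduction whose output has at most $N$ pure strategies per player satisfies $\epsilon_2=O(\sqrt{\log N}/n)$.
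\end{theorem}

\begin{proof}
For $v=(v^1,v^2)\in[0,1]^{2n}$, let $G(v)$ be the game in which player $i\in\{1,2\}$ gets $v^i(s_i)$ and player 3 gets 0. Let $G_2(v)$ be its image. For a mixed profile $q$ of $G_2(v)$, write $q_i(a)=q^{g(i)}(h_i(a))$.

We first find a solution that is spread out. Add to the two players of $G_2(v)$ a third party, who chooses $v$ and gets
\[
\sum_{i=1}^2\sum_av^i(a)\Big(\frac{2\norm{q_i}}n-q_i(a)\Big).
\]
The strategy sets are compact and convex, and each payoff is continuous and linear in its owner's strategy. Such a game has an equilibrium $(q,v)$ \cite{Gli52}. Since $q$ is an exact equilibrium of $G_2(v)$, it renormalizes to an $\epsilon_3$-well-supported Nash equilibrium $p$ of $G(v)$. For $i\in\{1,2\}$, some $a$ has $p^i(a)<2/n$, and hence $v^i(a)=1$. A strategy $b$ with $p^i(b)>2/n$ would have $v^i(b)=0$ and would not be an $\epsilon_3$-best response. So all entries of $p^1$ and $p^2$ are at most $2/n$.

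Let $T=\lfloor n^2/32\rfloor$, and assume for contradiction that $\epsilon_2^2>2\ln(2N)/T$. Keep the probabilities of the $3n$ strategies $h_i(a)$. For each player of $G_2(v)$, replace the rest of her distribution by $T$ independent samples from it, keeping its total weight. By Hoeffding's bound, some expected payoff changes by more than $\epsilon_2/2$ with probability at most $2N\cdot2e^{-T\epsilon_2^2/2}$. If in fact $\epsilon_2^2>2\ln(4N)/T$, which we may assume since only the order of magnitude is claimed, this probability is below 1. We obtain an $\epsilon_2$-well-supported Nash equilibrium $q'$ of $G_2(v)$ that uses at most $3n+2T$ strategies and still renormalizes to $p$.

Call a pair $(s_1,s_2)$ \emph{seen} if it occurs in the profile associated with a strategy used by $q'$. Under $p^1\otimes p^2$, the seen pairs have probability at most $4(3n+2T)/n^2\le1/2$. Choose $a$ in the support of $p^3$ and $b\ne a$. Change $G(v)$ by setting $M^3[b,(s_1,s_2)]=1$ for all unseen pairs. By locality, no expected payoff against $q'$ changes, so $q'$ solves the image of the new game. But in the new game $b$ earns at least $1/2$ against $p$, while $a$ earns 0. So $p$ is not an $\epsilon_3$-well-supported Nash equilibrium, a contradiction.
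\end{proof}

\appendix
\section{The Standard Reduction from Bipartite Games}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:lawyer} (Bipartite to Bimatrix)]
Add dummy players so that each side has exactly $m$ players, numbered from 1 to $m$. Let
\[
\gamma=\frac{\delta}{12Km^2},\qquad\lambda=\frac\gamma K,\qquad\epsilon'=\frac{\lambda\delta}{2m}\le\gamma .
\]
The row player chooses a left player $i$ and one of her strategies $a$. The column player chooses a right player $i'$ and one of her strategies $a'$. Their payoffs are $\lambda M^{i,i'}[a,a']+\mathbf 1_{i=i'}$ and $\lambda M^{i',i}[a',a]-\mathbf 1_{i=i'}$ respectively, where the first matrix belongs to the left player and the second to the right player.

In an $\epsilon'$-well-supported Nash equilibrium, let $x_i$ and $y_i$ be the probabilities with which the row and column players choose index $i$. A row with index $i$ earns $y_i\pm\gamma$, and a column with index $i$ earns $-x_i\pm\gamma$. Thus $x_i>0$ implies $y_i\ge\max_jy_j-3\gamma$, and $y_i>0$ implies $x_i\le\min_jx_j+3\gamma$. Take $i$ with $x_i$ maximal. Then $y_i\ge1/m-3\gamma>0$, so $x_j=1/m\pm3\gamma$ for all $j$. In particular all $x_j$ are positive, and so $y_j=1/m\pm3\gamma$ for all $j$ as well.

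Renormalize within each index, and let $u^i$ be the resulting expected payoff vector of left player $i$ in $G$. Row $(i,a)$ earns $y_i+(\lambda/m)u^i[a]\pm3\gamma\lambda Km$. If this row is played, then
\[
\max_bu^i[b]-u^i[a]\le\frac m\lambda\big(\epsilon'+6\gamma\lambda Km\big)=\delta .
\]
The same calculation applies to the right players. All payoffs lie in $[-2,2]$, so normalizing them gives $\epsilon_2=\epsilon'/4=\delta^2/(96K^2m^3)$.
\end{proof}

\end{document}
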